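# An Error Bound and Hybrid Extragradient Methods for Asymptotically Strict Pseudo-Contractions in the Intermediate Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense, with a bounded orbit, on a closed convex subset of a Hilbert space. Let $\widehat F=\{p:S^np\to p\}$; this is the fixed point set when $S$ is continuous. For every $\kappa<1$ we prove that $\widehat F\ne\emptyset$ and $\operatorname{dist}(x,\widehat F)\le K\limsup_n\|x-S^nx\|$, where $K$ depends only on $\kappa$. From this we obtain an extragradient method converging strongly to the nearest common element, assumed to exist, of $\widehat F$ and the solution set of a monotone Lipschitz variational inequality. The asymptotic constants of $S$ may be unknown and may tend to zero arbitrarily slowly. The anchor weights must be small in terms of $\kappa$, the anchor and the two sets, and they depend on $\kappa$ alone when $S$ leaves the second set invariant. We also prove convergence of the Ceng–Huang iteration without continuity or asymptotic regularity of $S$, provided that the asymptotic constants are, up to a summable term, negligible relative to its anchor weights.

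**Key Words and Phrases:** Hybrid extragradient method, variational inequality, asymptotically strict pseudo-contraction in the intermediate sense, error bound, gap function.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The following class is due to Sahu, Xu and Yao [13]; the case $c_n\equiv0$ was studied by Kim and Xu [8].

**Definition 1.1.** *Let $\kappa\in[0,1)$. We call $S:C\to C$ an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense if there are nonnegative null sequences $\{\gamma_n\}$, $\{c_n\}$ such that, for all $x,y\in C$ and $n\ge1$,*
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2+c_n.\tag{1.1}$$

Since $S$ may be discontinuous, we work with
$$\Delta(x)=\limsup_{n\to\infty}\|x-S^nx\|,\qquad \widehat F=\{p\in C:\Delta(p)=0\}.$$
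If some power of $S$ is continuous, $\widehat F$ equals the fixed point set $F(S)$. For $A:C\to H$, let $\Omega$ be the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Given $x_0\in C$, we wish to approximate $P_\Gamma x_0$, where $\Gamma=\widehat F\cap\Omega$.

Put $J_n=P_C(I-\lambda_nA)$. We consider two settings.

- **(A1)** $A$ is $\rho$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\rho\|Ax-Ay\|^2$; $\{\lambda_n\}\subset[a,b]\subset(0,2\rho)$; and $W_n=J_n^2$.
- **(A2)** $A$ is monotone and $\ell$-Lipschitz; $\{\lambda_n\}\subset[a,b]\subset(0,1/\ell)$; and $W_n=P_C(I-\lambda_nAJ_n)$ is Korpelevich's step [10].

In setting (A1), Ceng and Huang [4] proved strong convergence to $P_\Gamma x_0$ of the iteration
$$\begin{cases}t_n=\mu_nx_0+(1-\mu_n)W_nx_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nt_n+\beta_nS^nt_n.\end{cases}\tag{1.2}$$
Their theorem requires uniform continuity of $S$, summability of $\{\gamma_n\}$ and $\{c_n\}$, bounded variation of the four parameter sequences, and $S^{n+1}-S^n\to0$ uniformly on bounded sets.

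Ceng, Ansari and Yao [3] gave viscosity and CQ methods for the same class. Ge [6] treated uniformly continuous $S$ and monotone Lipschitz $A$, removing earlier boundedness and convergence assumptions. Methods of CQ type avoid summability by inserting the asymptotic constants into their half-spaces [8, 13], so these constants must be known. For asymptotically nonexpansive mappings on bounded sets, Dehghan's method [5] needs no rate, but it projects onto closed convex hulls of entire sets of approximate fixed points.

We propose the following method, which makes finitely many evaluations per step and does not involve $\gamma_n$ or $c_n$. Choose $\tau_j\in(0,\frac12]$, set $x_{j,j}=x_0$, and for $1\le j\le n$ define
$$\begin{cases}z_{n,j}=W_nx_{n,j},\\ x_{n+1,j}=\left(1-\frac1n\right)z_{n,j}+\frac1n\Big[\tau_jx_0+\frac{1-\tau_j}{n}\sum_{i=1}^nS^iz_{n,j}\Big],\\ D_{n,j}=\{v\in H:\|v-x_{n,j}\|\le2^{-j}(1+2\|x_{n,j}-x_0\|)\},\\ v_n=P_{D_{n,1}}P_{D_{n,2}}\cdots P_{D_{n,n}}x_0.\end{cases}\tag{1.3}$$
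Anchored Cesàro means were used by Shioji and Takahashi [14], and the last two lines adapt Lepskii's principle [11] from statistics.

The analysis of (1.3) rests on the error bound $\operatorname{dist}(x,\widehat F)\le K(\kappa)\Delta(x)$. For $\kappa=0$ this follows from the classical asymptotic center argument. In general the powers of $S$ can have Lipschitz constant $(1+\kappa)/(1-\kappa)$. Lifshitz's fixed point theorem covers only constants below $\sqrt2$, and uniformly Lipschitzian mappings with large constants may have no fixed point; see [7]. A different argument is therefore needed.

Section 3 proves the error bound for every $\kappa<1$, a result which to our knowledge is new. Section 4 proves convergence of (1.3) with no condition on the decay of $\gamma_n$ and $c_n$, under a smallness condition on $\tau_j$ determined by $\kappa$, $\widehat F$, $\Omega$ and $x_0$. It also contains a theorem for (1.2) that includes [4, Theorem 3.1]. Section 5 gives cases in which $\tau_j$ depends on $\kappa$ alone.

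## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. Let $S$ be as in Definition 1.1, and put $B_n=I-S^n$, $e_n=\gamma_n+c_n$ and $L=3/(1-\kappa)$. Expanding (1.1) gives
$$(1-\kappa)\|B_nx-B_ny\|^2\le2\langle B_nx-B_ny,x-y\rangle+e_n(1+\|x-y\|^2).\tag{2.1}$$
Solving the resulting quadratic inequality, we obtain
$$\max\{\|S^nx-S^ny\|,\|B_nx-B_ny\|\}\le L\|x-y\|+L\sqrt{e_n}\,(1+\|x-y\|).\tag{2.2}$$

In this section $S$ is assumed to have a bounded orbit, as it does when $\widehat F\neq\emptyset$. By (2.2), its powers are uniformly bounded on bounded sets, and $\Delta$ is finite and $L$-Lipschitz. We write $o_n(1)$ for a quantity tending to zero as $n\to\infty$, uniformly while the points involved stay in a fixed bounded set. Since $B_mx=B_{m+i}x+(S^mS^ix-S^mx)$, we have, uniformly in $i$,
$$\|B_mx\|\le\|B_{m+i}x\|+L\|B_ix\|+o_m(1).\tag{2.3}$$

Fix a Banach limit $\operatorname{LIM}$, applied to bounded vector sequences in the weak sense. An *average* means a finite convex combination or a Banach limit. It lies in the closed convex hull of the points averaged.

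**Lemma 2.1.** *Let $u$ be an average of points $p_i\in C$ with $\|p_i-u\|\le d$, and suppose that the same average of the numbers $\|B_np_i\|$ is at most $\varepsilon$. Then*
$$\|B_nu\|\le2\varepsilon+2\sqrt{L\varepsilon d}+o_n(1).$$
*If $f$ is a self-mapping of a closed convex set and $I-f$ is monotone and $L$-Lipschitz, the same estimate holds for $I-f$ without the error term.*

*Proof.* Let $v=u-B_nu/(2L)\in C$. By (2.2), $\|B_nv-B_nu\|\le\frac12\|B_nu\|+o_n(1)$, so
$$\|B_nu\|^2/(4L)\le\langle B_nv,u-v\rangle+o_n(1).\tag{2.4}$$
By (2.1), $\langle B_nv,p_i-v\rangle\le\|B_np_i\|(d+\|B_nu\|/(2L))+o_n(1)$. Averaging gives $\|B_nu\|^2\le4L\varepsilon d+2\varepsilon\|B_nu\|+o_n(1)$, which implies the estimate. For $I-f$ no error terms arise. □

**Lemma 2.2.** *The set $\widehat F$ is closed and convex, and it equals $F(S)$ if some power of $S$ is continuous. For $p\in\widehat F$ and $x\in C$,*
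$$(1-\kappa)\|B_nx\|^2\le2\langle B_nx,x-p\rangle+e_n(1+\|x-p\|^2).\tag{2.5}$$

*Proof.* Closedness follows from continuity of $\Delta$, and convexity from Lemma 2.1. If $S^N$ is continuous and $p\in\widehat F$, then $S^Np=\lim_nS^{N+n}p=p$. Hence $Sp=S^{kN+1}p\to p$. To obtain (2.5), take $y=S^mp$ in (2.1) and let $m\to\infty$. □

**Lemma 2.3.** *If $w_k\in C$, $w_k\rightharpoonup w$, $n_k\to\infty$, $B_{n_k}w_k\to0$ and $B_{n_k+1}w_k\to0$, then $w\in\widehat F$.*

*Proof.* By (2.2) and induction on $j$, both $S^{jn_k}w_k-w_k$ and $S^{j(n_k+1)}w_k-w_k$ tend to zero for each fixed $j$. Thus $p_k=S^{jn_k}w_k$ satisfies $p_k\rightharpoonup w$ and $B_jp_k\to0$. These points lie in a bounded set independent of $j$. Lemma 2.1 with $\varepsilon=0$ gives $\|B_jw\|=o_j(1)$. □

The next lemma is standard. Put $r_n(x)=\|x-J_nx\|^2+\|J_nx-W_nx\|^2$.

**Lemma 2.4.** *Under (A1) or (A2), $\Omega$ is closed and convex, and there is $\nu>0$ such that*
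$$\|W_nx-p\|^2\le\|x-p\|^2-\nu r_n(x)\qquad(x\in C,\ p\in\Omega).$$
*If $w_k\in C$, $w_k\rightharpoonup w$ and $r_{n_k}(w_k)\to0$, then $w\in\Omega$.*

*Proof.* Write $y=J_nx$ and $z=W_nx$. The projection inequality gives
$$\|y-p\|^2\le\|x-p\|^2-\|x-y\|^2-2\lambda_n\langle Ax,y-p\rangle.$$
Under (A1),
$$\langle Ax,y-p\rangle\ge\rho\|Ax-Ap\|^2-\|Ax-Ap\|\|x-y\|\ge-\|x-y\|^2/(4\rho).$$
Applying these estimates at $x$ and then at $y$ gives $\nu=1-b/(2\rho)$. Under (A2), the two projection inequalities and $\langle Ay,y-p\rangle\ge0$ give
$$\|z-p\|^2\le\|x-p\|^2-r_n(x)+2\lambda_n\langle Ax-Ay,z-y\rangle,$$
so $\nu=1-b\ell$ works.

By Minty's lemma, $\Omega=\{w\in C:\langle Av,v-w\rangle\ge0\text{ for all }v\in C\}$, which is closed and convex. For $y_k=J_{n_k}w_k$ and $v\in C$,
$$\langle Av,v-y_k\rangle\ge\langle Ay_k-Aw_k+\lambda_{n_k}^{-1}(w_k-y_k),v-y_k\rangle\to0.$$
This proves the last assertion. □

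The following is a variant of lemmas of Xu [15] and Maingé [12].

**Lemma 2.5.** *Suppose that real sequences satisfy $\sigma_{n+1}\le(1-a_n)\sigma_n+a_nb_n-d_n$ for large $n$, where $a_n\ge0$, $a_n\to0$, $\sum a_n=\infty$, $\sup b_n<\infty$ and $d_n\ge0$. If $\limsup b_n\le\beta$ along every subsequence on which $d_n\to0$, then $\limsup\sigma_n\le\beta$.*

*Proof.* Let $\beta'>\beta$. On the large indices with $b_n>\beta'$, the numbers $d_n$ are bounded away from zero. Hence $a_nb_n-d_n\le a_n\beta'$ for all large $n$, and so $\sigma_{n+1}-\beta'\le(1-a_n)(\sigma_n-\beta')$. Thus $\limsup\sigma_n\le\beta'$. □

**Lemma 2.6.** *There is an absolute constant $K_0$ with the following property. If $U$ is unitary, $f\perp\ker(I-U)$ and $M\in\mathbf N$, then for infinitely many $m\in\mathbf N$,*
$$\Big\|\frac1M\sum_{i=1}^MU^{im}f\Big\|\le K_0M^{-1/8}\|f\|.$$

*Proof.* After complexification, let $\varsigma$ be the spectral measure of $f$ on $\mathbf R/\mathbf Z$. It has no atom at $0$. Write $|t|$ for the distance from $t$ to $\mathbf Z$. Summing a geometric series shows that the square of the left side is at most
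$$\varsigma\{t:|mt|\le M^{-1/2}\}+\|f\|^2/M.\tag{2.6}$$

Let $\pi_r(t)$ be the density of $\{m:|mt|\le M^{-1/2}\}$ among the positive integers prime to $r!$. For irrational $t$, Weyl's equidistribution theorem in each residue class gives $\pi_r(t)\le2M^{-1/2}$.

If $t$ has reduced denominator $q$ with $2\le q\le r$, then $mt$ is equidistributed among the reduced fractions with denominator $q$. Thus $\pi_r(t)=0$ if $q<M^{1/2}$. Otherwise inclusion–exclusion gives
$$\pi_r(t)\le2M^{-1/2}+2\,\mathrm d(q)/\varphi(q)=O(M^{-1/4}).$$
Here $\mathrm d$ is the divisor function, $\varphi$ is Euler's function, and we used $\mathrm d(q)/\varphi(q)=O(q^{-1/2})$.

Consequently $\limsup_r\int\pi_r\,d\varsigma=O(M^{-1/4})\|f\|^2$. By dominated convergence, $\int\pi_r\,d\varsigma$ is the mean value of the first term of (2.6) over the integers $m$ prime to $r!$. Taking $r$ large proves the lemma. □

## 3. Error Bound

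**Theorem 3.1.** *For each $\kappa\in[0,1)$ there is a constant $K=K(\kappa)$ with the following property. If $S:C\to C$ is an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense with a bounded orbit, then $\widehat F\ne\emptyset$ and*
$$\operatorname{dist}(x,\widehat F)\le K\limsup_{n\to\infty}\|x-S^nx\|\qquad\text{for all }x\in C.$$

We first find a point that is almost fixed by two prescribed powers, and then pass to all large powers. In this section, constants implied by $O(\cdot)$ depend only on $L$.

**Lemma 3.2.** *Let $L\ge3$, let $X$ be a closed convex subset of a Hilbert space, and let $w\in X$. Let $g,h:X\to X$ commute, and put $G=\{g^ih^j:i,j\ge0\}$. Suppose that, for every $f\in G$, the mapping $I-f$ is monotone, $f$ and $I-f$ are $L$-Lipschitz, and $\|w-fw\|\le1$. Then for every $M\ge M_0(L)$ there is $x\in X$ with*
$$\|x-w\|<M^{1/20},\qquad\|x-gx\|<M^{-2},\qquad\|x-hx\|<M^{-2}.$$

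*Proof.* There are four steps.

**Step 1. Gap functions.** Define $T:X\to X$ by $Tx=\operatorname{LIM}_i\operatorname{LIM}_jg^ih^jx$. Both $T$ and $I-T$ are $L$-Lipschitz, and $\|w-Tw\|\le1$. For $f\in G\cup\{T\}$, consider the convex lower semicontinuous function
$$\phi_f(x)=\sup_{z\in X}\langle z-fz,x-z\rangle.$$
The estimates (3.2) and (3.3) below are forms of the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators [2].

With $v=x-(x-fx)/(2L)$, the computation in (2.4) gives
$$\|x-fx\|^2/(4L)\le\langle v-fv,x-v\rangle\le\phi_f(x).\tag{3.1}$$

For $f\in G$, $z\in X$ and $u=g^ih^jx$, monotonicity gives
$$2\langle z-fz,u-z\rangle\le2\langle u-fu,u-z\rangle=\|u-z\|^2-\|fu-z\|^2+\|u-fu\|^2.$$
Commutativity gives $\|u-fu\|\le L\|x-fx\|$. The first two terms on the right cancel under the Banach limits, so
$$\phi_f(Tx)\le L^2\|x-fx\|^2\qquad(f\in G).\tag{3.2}$$
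In particular, $\bar w=Tw$ satisfies $\phi_f(\bar w)\le L^2$ for all $f\in G$. Averaging over $f$ gives $\phi_T(\bar w)\le L^2$.

Finally, let $f\in G$, $x\in X$, $\lambda>0$ and $t=(1+\lambda L)^{-2}$. The mapping
$$\Phi u=u-t\big(u+\lambda(u-fu)-x\big)=(1-t-t\lambda)u+t\lambda fu+tx$$
sends $X$ into itself and has Lipschitz constant $\sqrt{1-t}$. Its fixed point $z$ satisfies $x-z=\lambda(z-fz)$. Hence
$$\|z-fz\|^2\le\phi_f(x)/\lambda,\qquad\|z-x\|^2\le\lambda\phi_f(x).\tag{3.3}$$

**Step 2.** We show that for each $j\ge2$ there is $x\in X$ with
$$\|x-gx\|\le2^{-2^j},\qquad\|x-w\|=O(j).\tag{3.4}$$

Put $\Lambda=4L^3$ and $Q_k=\{x\in X:\phi_g(x)\le\Lambda^{1-k}\}$. These sets are closed, convex and decreasing, and $\bar w\in Q_0$. By (3.1) and (3.2), $T(Q_k)\subset Q_{k-1}$.

Given $x\in Q_k$, apply (3.3) with $f=g$ and $\lambda=\Lambda^{k+3}$. Then $\|z-x\|\le\Lambda^2$, and $Tz\in Q_{2k+2}$ by (3.2). Moreover, $\|Tz-x\|\le\|x-Tx\|+L\Lambda^2$. Performing this operation twice gives
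$$\operatorname{dist}(x,Q_{4k+6})=O(1+\|x-Tx\|)\qquad(x\in Q_k).\tag{3.5}$$
Thus every $Q_k$ is nonempty. The numbers $R_k=\operatorname{dist}(\bar w,Q_k)$ are nondecreasing, and $R_4=O(1)$.

For $k\ge2$, put $y=P_{Q_k}\bar w$, $y'=P_{Q_{k-2}}\bar w$ and $\delta_k=(R_k^2-R_{k-2}^2)^{1/2}$. Every $u\in Q_{k-2}$ satisfies $\|u-\bar w\|^2\ge R_{k-2}^2+\|u-y'\|^2$. Therefore $\|y-y'\|\le\delta_k$, and
$$2\langle y-u,y-\bar w\rangle\le\|y-u\|^2-\|y'-u\|^2+\delta_k^2\le2\delta_k\|y-u\|+\delta_k^2.\tag{3.6}$$

Let $\epsilon=\|y-Ty\|$ and $v=y-(y-Ty)/(2L)$. Then $v\in Q_{k-1}$, $Tv\in Q_{k-2}$ and $\|y-Tv\|\le2\epsilon$. Using (3.1), the bound $\phi_T(\bar w)\le L^2$, and (3.6) with $u=Tv$, we find
$$\begin{aligned}\frac{\epsilon^2}{4L}&\le\langle v-Tv,y-v\rangle\\&=\langle v-Tv,\bar w-v\rangle+\frac1{2L}\langle y-Ty,\bar w-y\rangle+\langle y-Tv,y-\bar w\rangle\\&\le2L^2+2\delta_k\epsilon+\delta_k^2.\end{aligned}$$
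Hence $\epsilon=O(1+\delta_k)$, and (3.5) yields $R_{4k}\le R_k+O(1+\delta_k)$.

Let $n=2^j\ge4$. The sum of $\delta_k^2$ over the $n/4$ even integers in $(n/2,n]$ is at most $R_n^2$. One of these integers therefore satisfies $\delta_k\le2R_n/\sqrt n$, and so
$$R_{2n}\le\big(1+O(n^{-1/2})\big)R_n+O(1).$$
Since $\sum_j2^{-j/2}<\infty$, it follows that $R_{2^j}=O(j)$. By (3.1), points of $Q_{2^j}$ satisfy $\|x-gx\|^2\le\Lambda^{2-2^j}\le4^{-2^j}$. This proves (3.4).

**Step 3.** Put $\theta=L^{-43}$. We show that there is $N=N(L)\ge2$ with the following property. If $s>0$, $0<\eta\le1$, $\|x-hx\|\le s$ and $\|x-gx\|\le\eta s$, then some $x'\in X$ satisfies
$$\|x'-Tx\|\le Ns,\qquad\|x'-hx'\|\le\theta s,\qquad\|x'-gx'\|\le N\eta^{1/N}\theta s.\tag{3.7}$$

Let $u_0=Tx$. By (3.1) and (3.2), $\phi_h(u_0)\le L^2s^2$ and $\|u_0-gu_0\|=O(\eta s)$. Form the contraction $\Phi$ of Step 1 with $f=h$, base point $u_0$ and $\lambda=4L^2/\theta^2$. Its fixed point $z$ satisfies $\|z-hz\|\le\theta s/2$ and $\|z-u_0\|=O(s)$.

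Set $u_{i+1}=\Phi u_i$. All the points $u_i$ and $hu_i$ lie within $O(s)$ of $u_0$. Since the contraction constant depends only on $L$, there is $i_0=i_0(L)$ with $\|u_{i_0}-hu_{i_0}\|\le\theta s$.

The point $u_{i+1}$ is a convex combination of $u_i$, $hu_i$ and $u_0$, and $\|hu_i-ghu_i\|\le L\|u_i-gu_i\|$. Lemma 2.1 and induction give
$$\|u_i-gu_i\|=O(\eta^{2^{-i}}s)\qquad(i\le i_0).$$
Thus $x'=u_{i_0}$ satisfies (3.7) for a sufficiently large $N$.

**Step 4. Conclusion.** Fix an integer $J$ with $2^J\ge2N^2$, and let $j\ge1$. By (3.4), there is $x^{(0)}$ with $\|x^{(0)}-w\|=O(j)$ and $\|x^{(0)}-gx^{(0)}\|\le\eta_0:=2^{-2^{Jj}}$. Put $s_0=1+L\|x^{(0)}-w\|$, so that $\|x^{(0)}-hx^{(0)}\|\le s_0$.

The numbers defined by $\eta_{i+1}=N\eta_i^{1/N}$ satisfy $\eta_i\le N^2\eta_0^{N^{-i}}\le1$ for $i\le j$. We may therefore apply Step 3 successively with $s=\theta^is_0$ and $\eta=\eta_i$. This produces $x^{(1)},\dots,x^{(j)}$ with
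$$\|x^{(i+1)}-w\|\le L\|x^{(i)}-w\|+1+Ns_0.$$
Hence $\|x^{(j)}-w\|=O(jL^j)$, and both residuals at $x^{(j)}$ are $O(jL^{-43j})$. For $j=\lceil\frac1{21}\log_LM\rceil$, these bounds are $o(M^{1/20})$ and $o(M^{-2})$, respectively. □

*Proof of Theorem 3.1.* Let $w\in C$ satisfy $\Delta(w)\le1$. Fix an integer $M\ge M_0(L)$, to be chosen below, and put $D=M^{1/20}$.

**Step 1.** There is $n_0$ such that, for all $m,n\ge n_0$, some $\xi_{m,n}\in C$ satisfies
$$\|\xi_{m,n}-w\|\le D,\qquad\|B_m\xi_{m,n}\|\le M^{-2},\qquad\|B_n\xi_{m,n}\|\le M^{-2}.\tag{3.8}$$

Suppose that this fails for pairs $m_k,n_k\to\infty$. We pass to an ultrapower, a device used for asymptotically nonexpansive mappings in [9]. In the ultrapower of $H$ along a free ultrafilter, the classes of bounded sequences in $C$ form a closed convex set $X$. By (2.2),
$$g[x_k]=[S^{m_k}x_k],\qquad h[x_k]=[S^{n_k}x_k]$$
are well-defined commuting self-mappings of $X$. The mapping $g^ih^j$ is induced by $S^{im_k+jn_k}$. Thus (2.1), (2.2) and $\Delta(w)\le1$ give the hypotheses of Lemma 3.2. A representative of the point supplied by that lemma satisfies (3.8) for some $k$, a contradiction.

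**Step 2.** Let
$$Y_n=\operatorname{conv}\{x\in C:\|x-w\|\le D,\ \|B_nx\|\le2L/M\}.$$
We construct a sequence with $y_n\in Y_n$ for large $n$ and
$$\operatorname{LIM}_n\|y_{n+k}-y_n\|\le4K_0DM^{-1/8}\qquad\text{for every }k\ge1.\tag{3.9}$$
The argument is in the spirit of the dimension-free Helly theorem [1], with arithmetic progressions replacing arbitrary subfamilies.

Give the bounded sequences in $H$ the semi-inner product $\operatorname{LIM}_n\langle x_n,y_n\rangle$. Factoring out the elements of seminorm zero and completing, we obtain a Hilbert space on which the shift $U(x_n)=(x_{n+1})$ is unitary. Let $E$ be the orthogonal projection onto $\ker(I-U)$. Let $\mathcal Y$ be the convex set of classes of sequences with $y_n\in Y_n$ for all large $n$.

For $m\ge n_0$, put $\boldsymbol\xi_m=(\xi_{m,n})_n$, taking the undefined initial terms to be $w$. If $1\le i\le M$ and $\xi=\xi_{m,n}$, then
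$$\|B_{n+im}\xi\|\le\|B_n\xi\|+\sum_{l=0}^{i-1}\|S^{n+lm}\xi-S^{n+lm}S^m\xi\|\le\frac{1+ML}{M^2}+o_n(1).$$
Thus $\xi_{m,n}\in Y_{n+im}$ for large $n$, which means that $U^{-im}\boldsymbol\xi_m\in\mathcal Y$.

Let $\mathbf f$ be the element of least norm in the closure of $(I-E)\mathcal Y$. It is orthogonal to $\ker(I-U)$, which contains the constant sequence $\mathbf w=(w)$. Hence $\|\mathbf f\|^2\le\langle\mathbf f,\mathbf y-\mathbf w\rangle$ for all $\mathbf y\in\mathcal Y$. Choose $m\ge n_0$ by Lemma 2.6, and average this inequality over $\mathbf y=U^{-im}\boldsymbol\xi_m$:
$$\|\mathbf f\|^2\le\Big\langle\frac1M\sum_{i=1}^MU^{im}\mathbf f,\ \boldsymbol\xi_m-\mathbf w\Big\rangle\le K_0DM^{-1/8}\|\mathbf f\|.$$
Consequently some $\mathbf y\in\mathcal Y$ has $\|(I-E)\mathbf y\|\le2K_0DM^{-1/8}$. Since $\|U^k\mathbf y-\mathbf y\|\le2\|(I-E)\mathbf y\|$, the Cauchy–Schwarz inequality gives (3.9).

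**Step 3.** Put $w'=\operatorname{LIM}_ny_n\in C$, so that $\|w'-w\|\le D$. Since $y_n\in Y_n$, Lemma 2.1 gives $\limsup_n\|B_ny_n\|=O(\sqrt{D/M})$. By (2.2) and (2.3),
$$\|B_ky_n\|\le\|B_{n+k}y_{n+k}\|+L\|y_{n+k}-y_n\|+L\|B_ny_n\|+o_k(1).$$
Together with (3.9), this yields $\operatorname{LIM}_n\|B_ky_n\|\le O(M^{-3/40})+o_k(1)$. Another application of Lemma 2.1, with $d=2D$, gives $\Delta(w')=O(M^{-1/80})$. We now fix $M$, depending only on $L$, so that $\Delta(w')\le\frac12$.

**Step 4.** Rescaling the space changes $c_n$ but not $\kappa$. Hence, whenever $s>0$ and $\Delta(w)\le s$, there is $w'\in C$ with $\|w'-w\|\le Ds$ and $\Delta(w')\le s/2$. Starting from any $x$ with $\Delta(x)>0$ and repeating, we obtain a Cauchy sequence whose limit $p$ satisfies $\|p-x\|\le2D\Delta(x)$. Continuity of $\Delta$ gives $p\in\widehat F$. The theorem holds with $K=2D$. □

## 4. Strong Convergence Theorems

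In this section $S$ is as in Definition 1.1, (A1) or (A2) holds, and $\Gamma\ne\emptyset$. Put $p=P_\Gamma x_0$ and $R=\|x_0-p\|$. If $R>0$, define
$$\omega(t)=\sup\Big\{\frac{\langle x_0-p,x-p\rangle}{R^2}:x\in\Omega,\ \|x-p\|\le R,\ \operatorname{dist}(x,\widehat F)\le tR\Big\}.$$
If $R=0$, put $\omega=0$. This nonnegative function depends only on $\widehat F$, $\Omega$ and $x_0$.

We always have $\omega(t)\to0$ as $t\downarrow0$. Indeed, if a bounded sequence in $\Omega$ has distance from $\widehat F$ tending to zero, its weak cluster points lie in $\Gamma$, where $\langle x_0-p,\cdot-p\rangle\le0$. Thus condition (4.1) below can be met for every such problem.

**Theorem 4.1.** *There is a constant $K_1=K_1(\kappa)$ with the following property. Let $S:C\to C$ be an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense, let (A1) or (A2) hold, and let $\Gamma\neq\emptyset$. If $\tau_j\in(0,\frac12]$ and*
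$$\omega(K_1\tau_j^{1/4})\le4^{-j}\qquad\text{for all }j\ge1,\tag{4.1}$$
*then the sequence $\{v_n\}$ generated by (1.3) converges strongly to $P_\Gamma x_0$.*

*Proof.* In the first two steps we fix $j$ and write $\tau,x_n,z_n$ for $\tau_j,x_{n,j},z_{n,j}$. Put
$$s_n=\|x_n-p\|^2,\qquad q_n=\frac1n\sum_{i=1}^n\|B_iz_n\|^2,\qquad a_n=\frac{2\tau}n.$$

**Step 1.** We show that $\limsup s_n\le R^2$. We have
$$x_{n+1}=z_n-\frac1n\Big[\tau(z_n-x_0)+\frac{1-\tau}n\sum_{i=1}^nB_iz_n\Big].$$
By (2.2), the squared norm of the bracket is at most a constant times $1+\|z_n-p\|^2$. Expand $s_{n+1}$, and use (2.5), Lemma 2.4 and $\frac1n\sum_{i\le n}e_i\to0$. For some nonnegative $\zeta_n\to0$, this gives
$$s_{n+1}\le(1-a_n)\big(s_n-\nu r_n(x_n)\big)+a_nb_n,\tag{4.2}$$
where
$$b_n=\langle x_0-p,z_n-p\rangle-\frac{1-\kappa}{4\tau}q_n+\zeta_n(1+s_n).$$
Since $2\langle x_0-p,z_n-p\rangle\le R^2+s_n$, it follows that
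$$s_{n+1}\le\Big(1-\frac{\tau(1-2\zeta_n)}n\Big)s_n+\frac\tau n(R^2+2\zeta_n).$$
Lemma 2.5 with $d_n=0$ proves the claim. In particular, $\{z_n\}$, $\{q_n\}$ and $\{b_n\}$ are bounded.

**Step 2.** We show that $\limsup s_n\le4^{-j}R^2$. By Step 1 we may assume $R>0$. By (4.2) and Lemma 2.5, it suffices to consider a subsequence on which $r_n(x_n)\to0$, $z_n\rightharpoonup z$, $q_n\to q$ and $b_n\to\beta>0$, and to prove that $\beta\le4^{-j}R^2$.

Lemma 2.4 and Step 1 give $z\in\Omega$ and $\|z-p\|\le R$. Since
$$0<\beta=\langle x_0-p,z-p\rangle-\frac{1-\kappa}{4\tau}q,$$
we have $q\le4\tau R^2/(1-\kappa)$. For fixed $m$, average (2.3) at $z_n$ over $1\le i\le n$. Along the subsequence, this gives
$$\limsup_n\|B_mz_n\|\le(1+L)\sqrt q+o_m(1).$$
Apply Lemma 2.1 to a tail of the subsequence, with $d=3R$. It shows that $\Delta(z)$ is at most $\tau^{1/4}R$ times a constant depending only on $\kappa$. Theorem 3.1 now gives $\operatorname{dist}(z,\widehat F)\le K_1\tau^{1/4}R$, which defines $K_1(\kappa)$. Therefore $\beta\le R^2\omega(K_1\tau^{1/4})\le4^{-j}R^2$.

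**Step 3.** By Step 2, $\limsup_n\|x_{n,j}-p\|\le2^{-j}R$ for every $j$. The radius of $D_{n,j}$ thus has lower limit at least $2^{-j}(1+R)$ and upper limit at most $2^{-j}(1+3R)$. In particular, $p\in D_{n,j}$ for all large $n$.

Fix $J$. For large $n$, the projections onto $D_{n,1},\dots,D_{n,J}$ all fix $p$. Since they are nonexpansive,
$$\|v_n-p\|\le\|P_{D_{n,J}}\cdots P_{D_{n,n}}x_0-p\|\le\operatorname{diam}D_{n,J}.$$
Hence $\limsup_n\|v_n-p\|\le2^{1-J}(1+3R)$. Letting $J\to\infty$ finishes the proof. □

Step $n$ of (1.3) uses $n^2$ evaluations of $S$, and checking (4.1) requires an upper bound for $\omega$. If a bound for $\gamma_n+c_n$ is available instead, the simpler iteration (1.2) suffices.

**Theorem 4.2.** *Let $S:C\to C$ be an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense, let (A1) or (A2) hold, and let $\Gamma\ne\emptyset$. Suppose that $\mu_n,\alpha_n,\beta_n\in[0,1]$, $\alpha_n+\beta_n\le1$, and:*

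*(i) $\mu_n\to0$ and $\sum\mu_n=\infty$;*

*(ii) $\delta:=\inf_n\beta_n[\alpha_n-\kappa(\alpha_n+\beta_n)]>0$;*

*(iii) $\gamma_n+c_n\le\varepsilon_n\mu_n+\varepsilon_n'$ for nonnegative sequences with $\varepsilon_n\to0$ and $\sum\varepsilon_n'<\infty$.*

*Then, for every $x_1\in C$, the sequences $\{x_n\}$, $\{J_nx_n\}$ and $\{t_n\}$ given by (1.2) converge strongly to $P_\Gamma x_0$.*

*Proof.* Put $\theta_n=\alpha_n+\beta_n\ge\delta$, $a_n=\theta_n\mu_n$ and $s_n=\|x_n-p\|^2$.

**Step 1. Boundedness.** Write $x_{n+1}=(1-\theta_n)x_n+\theta_n\big(t_n-\frac{\beta_n}{\theta_n}B_nt_n\big)$. Convexity, (2.5) and (ii) give
$$s_{n+1}\le(1-\theta_n)s_n+\theta_n\|t_n-p\|^2-\delta\|B_nt_n\|^2+e_n(1+\|t_n-p\|^2).\tag{4.3}$$
Define $u_1=0$ and $u_{n+1}=(1-a_n)u_n+e_n$. Lemma 2.5, applied to $u_n+\sum_{k\ge n}\varepsilon_k'$, shows that $u_n\to0$.

Choose $N$ with $u_n\le\frac13$ for $n\ge N$, and put $M=\max\{1,R^2,s_N\}$. Since $\|t_n-p\|^2\le\mu_nR^2+(1-\mu_n)s_n$, the bound $s_n\le M(1+3u_n)$ implies
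$$s_{n+1}\le(1-a_n)M(1+3u_n)+a_nM+3Me_n=M(1+3u_{n+1}).$$
By induction, $s_n\le2M$ for $n\ge N$.

**Step 2. Convergence.** Put $b_n=2\langle x_0-p,t_n-p\rangle$ and
$$2d_n=\delta\|B_nt_n\|^2+\theta_n(1-\mu_n)\nu r_n(x_n),\qquad\sigma_n=s_n-3Mu_n-d_n.$$
Insert $\|t_n-p\|^2\le(1-\mu_n)(s_n-\nu r_n(x_n))+\mu_nb_n$ in (4.3). For $n\ge N$, we obtain
$$\sigma_{n+1}\le(1-a_n)\sigma_n+a_nb_n-(d_n+d_{n+1}).\tag{4.4}$$

Suppose that $d_{n_k}+d_{n_k+1}\to0$. Along both $n=n_k$ and $n=n_k+1$, the quantities $r_n(x_n)$, $t_n-x_n$ and $B_nt_n$ tend to zero. Since $x_{n+1}-x_n=\theta_n(t_n-x_n)-\beta_nB_nt_n$, we get $t_{n_k+1}-t_{n_k}\to0$. Then $B_{n_k+1}t_{n_k}\to0$ by (2.2). Lemmas 2.3 and 2.4 place every weak cluster point of $\{t_{n_k}\}$ in $\Gamma$, so $\limsup b_{n_k}\le0$.

Lemma 2.5 gives $\limsup\sigma_n\le0$. By (4.4), $s_{n+1}\le3Mu_{n+1}+(1-a_n)\sigma_n+a_nb_n$, and hence $s_n\to0$. Finally, $\nu r_n(x_n)\le s_n$ gives the other two limits. □

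**Remark 4.3.** The hypotheses of [4, Theorem 3.1] imply (i)–(iii) and $\widehat F=F(S)$, so that theorem is a special case of Theorem 4.2. Moreover, every mapping in Definition 1.1 is covered by the choice $\mu_n=\min\{1,\,1/n+\sqrt{\gamma_n+c_n}\}$.

## 5. Applications

Suppose that $\operatorname{dist}(x,\Gamma)\le\chi\operatorname{dist}(x,\widehat F)$ for all $x\in\Omega$, where $\chi>0$. Since $\langle x_0-p,x-p\rangle\le R\operatorname{dist}(x,\Gamma)$, we have $\omega(t)\le\chi t$. Thus (4.1) holds for
$$\tau_j=256^{-j}\min\{1,(\chi K_1)^{-4}\}.\tag{5.1}$$
In the next result, Theorem 3.1 supplies both the constant $\chi$ and the existence of a solution.

**Theorem 5.1.** *Let $S:C\to C$ be an asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense with a bounded orbit. Let (A1) or (A2) hold, and suppose that $\Omega\ne\emptyset$ and $S(\Omega)\subset\Omega$. Then $\Gamma\ne\emptyset$. With the weights (5.1) for $\chi=KL$, which depend only on $\kappa$, the sequence $\{v_n\}$ in (1.3) converges strongly to $P_\Gamma x_0$.*

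*Proof.* Apply Theorem 3.1 to the restriction of $S$ to $\Omega$. This shows that $\Gamma\neq\emptyset$ and that, for $x\in\Omega$,
$$\operatorname{dist}(x,\Gamma)\le K\Delta(x)\le KL\operatorname{dist}(x,\widehat F).$$
Theorem 4.1 now applies. □

**Theorem 5.2.** *Let $S:C\to C$ be a continuous asymptotically $\kappa$-strict pseudo-contraction in the intermediate sense with a bounded orbit. Let $V:C\to C$ commute with $S$ and have a fixed point, and suppose that $A=I-V$ satisfies (A1) or (A2). With the weights of Theorem 5.1, $\{v_n\}$ converges strongly to $P_{F(S)\cap F(V)}x_0$. In particular, for $V=I$ it converges strongly to $P_{F(S)}x_0$.*

*Proof.* Testing the variational inequality at $y=Vx$ shows that $\Omega=F(V)$. This set is invariant under $S$ by commutativity. The result follows from Theorem 5.1 and Lemma 2.2. □

Finally, the error bound extends to $\kappa=1$ under a Lipschitz condition. Zhou [16] obtained fixed points of uniformly Lipschitzian asymptotic pseudo-contractions on bounded sets, assuming uniform asymptotic regularity. Here one bounded orbit is enough.

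**Theorem 5.3.** *Suppose that $S:C\to C$ satisfies (1.1) with $\kappa=1$ and $\gamma_n,c_n\to0$, that every $S^n$ is $L_0$-Lipschitz, and that $S$ has a bounded orbit. Then $F(S)\ne\emptyset$ and $\operatorname{dist}(x,F(S))\le K\Delta(x)$ for all $x\in C$, where $K$ depends only on $L_0$.*

*Proof.* Inequality (2.2) holds with $L=\max\{3,1+L_0\}$. Lemma 2.1 and the proof of Theorem 3.1 use (2.1) only through $\langle B_nx-B_ny,x-y\rangle\ge-o_n(1)$, which remains valid for $\kappa=1$. They therefore apply unchanged, and continuity gives $\widehat F=F(S)$. □
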